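\documentclass[11pt]{amsart}
\usepackage{amsfonts,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}[thm]{Lemma}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\inprod}[2]{\left\langle #1, #2 \right\rangle}
\newcommand{\abs}[1]{\left\vert #1 \right\vert}
\newcommand{\norm}[1]{\left\Vert #1 \right\Vert}
\DeclareMathOperator{\re}{Re}

\title{Operator compressions along a random rotation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
E.~Meckes and M.~Meckes showed that when a self-adjoint operator on a
finite dimensional real or complex Hilbert space is compressed to a
uniformly random subspace of fixed dimension, the resulting spectral
distribution concentrates around its mean. This note gives a short
proof of their theorem, with a better rate and explicit constants. The
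subspace is rotated into an independent copy of itself, and the
eigenvalues are differentiated along the way. No entropy bound,
approximation of test functions, or concentration theorem is used.
\end{abstract}

\maketitle

\section{Introduction}\label{S:intro}

Fix a real or complex Hilbert space $\cH$ of dimension $n$ and a
self-adjoint operator $T$ on it. Each $k$-dimensional subspace $E$,
with orthogonal projection $P_E$, carries the \emph{compression}
$T_E=P_ET\vert_E$. List the eigenvalues of $T_E$ with multiplicity as
$\lambda_1(T_E)\ge\dotsb\ge\lambda_k(T_E)$, and write
\[
\mu_E=\frac1k\sum_{i=1}^k\delta_{\lambda_i(T_E)}
\]
for its spectral distribution. A random $k$-dimensional subspace is
called \emph{uniform} if its law is invariant under rotations.

Meckes and Meckes \cite[Theorem 1]{MM11} proved that for uniform $E$
the measure $\mu_E$ is unlikely to be far from its mean. We prove their
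theorem in the following stronger form; the definitions of $d_1$,
$\sigma_k$ and $\rho$ follow the statement. Scalar operators are left
out only to avoid dividing by zero, since for them $\mu_E$ does not
depend on $E$.

\begin{thm}\label{T:main}
Suppose that $T$ is a non-scalar self-adjoint operator on $\cH$, that
$1\le k\le n$, and that $E$ is a uniform random $k$-dimensional
subspace. With $\mu=\E\mu_E$,
\begin{equation}\label{E:main}
\E\exp\left[\frac{kn}{32\pi^2\sigma_k(T)^2}\,d_1(\mu_E,\mu)^2\right]
\le\sqrt2.
\end{equation}
Consequently
\begin{equation}\label{E:mean}
\E d_1(\mu_E,\mu)\le 11\,\frac{\sigma_k(T)}{\sqrt{kn}}
\le 11\,\frac{\sigma_k(T)^{4/7}\rho(T)^{3/7}}{(kn)^{2/7}},
\end{equation}
and for all $t>0$,
\begin{equation}\label{E:tail}
\Prob\big[d_1(\mu_E,\mu)\ge t\big]
\le\sqrt2\exp\left[-\frac{kn}{32\pi^2\sigma_k(T)^2}\,t^2\right].
\end{equation}
\end{thm}

As in \cite{MM11}, the two parameters are
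\[
\rho(T)=\frac{\lambda_1(T)-\lambda_n(T)}2,
\qquad
\sigma_k(T)=\min_{\lambda\in\R}
\bigg(\sum_{i=1}^k s_i(T-\lambda I)^2\bigg)^{1/2},
\]
where $s_i$ is the $i$th largest singular value. Taking
$\lambda=(\lambda_1(T)+\lambda_n(T))/2$ shows that
$\sigma_k(T)\le\sqrt k\,\rho(T)$. The Kantorovich--Rubinstein distance
is
\[
d_1(\mu,\nu)=\inf_\gamma\int\abs{x-y}\,d\gamma(x,y),
\]
the infimum being over couplings $\gamma$ of $\mu$ and $\nu$.

The theorem of \cite{MM11} consists of two assertions, both with
unspecified absolute constants. One bounds the mean by the last
expression in \eqref{E:mean}. The other is \eqref{E:tail} with that
expression added to the threshold on the left side. Theorem
\ref{T:main} contains both.

The subject began with a result of Chatterjee and Ledoux \cite{CL} on
random principal submatrices. The proof in \cite{MM11}, and its
streamlined and sharpened successors in \cite{MM13,MM17}, combine
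concentration of measure with an entropy bound over Lipschitz test
functions. The proof here instead adapts the rotation argument of
Maurey and Pisier for Gaussian vectors \cite[Chapter 2]{Pisier}, and
applies it directly to the eigenvalues. Section \ref{S:discussion}
compares the methods and the bounds.

\section{Proof of Theorem \ref{T:main}}\label{S:proof}

Two textbook facts about self-adjoint operators are needed (see
\cite[Chapters I--III]{Bhatia}). Weyl's inequality says that
$\abs{\lambda_i(S)-\lambda_i(S')}\le\norm{S-S'}$, in the operator norm.
Ky Fan's inequality says that
$\sum_{i\le j}\inprod{Su_i}{u_i}\le\sum_{i\le j}\lambda_i(S)$ for
orthonormal $u_1,\dotsc,u_j$.

Since $T$ is not scalar, $n\ge2$ and $\sigma:=\sigma_k(T)>0$.
Subtracting a scalar from $T$ translates $\mu_E$ and $\mu$ equally, so
we may assume that the minimum defining $\sigma$ is attained at
$\lambda=0$. Ky Fan's inequality for $T^2$ then gives
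\begin{equation}\label{E:weights}
\sum_{i=1}^k\norm{Tv_i}^2\le\sigma^2
\qquad\text{for all orthonormal } v_1,\dotsc,v_k.
\end{equation}

Let $V$ be independent of $E$ and Haar distributed in $SO(\cH)$ or
$U(\cH)$, according as $\cH$ is real or complex. Almost surely $-1$ is
not an eigenvalue of $V$, because $\det(I+V)$ is a nonzero
real-analytic function on a connected group. The principal logarithm
$A=\log V$ is therefore defined, and in both cases it is a skew-adjoint
operator on $\cH$ with $\norm A\le\pi$. Its law, like that of $V$, is
invariant under conjugation by any linear isometry of $\cH$. Put
\[
E_\tau=e^{\tau A}E,\qquad 0\le\tau\le1.
\]
Given $E$, the subspace $E_1=VE$ is uniform, so \emph{$E_1$ is an
independent copy of $E$}. Given $A$, the subspace $E_\tau$ is uniform,
so \emph{for each fixed $\tau$, $E_\tau$ is independent of $A$}.

For a unit vector $v$ define the random variable
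\[
\xi(v)=\frac{\re\inprod{Av}{Tv}}{\norm{Tv}},
\]
with $\xi(v)=0$ if $Tv=0$. The first lemma is the classical
first-order perturbation formula for eigenvalues, in a form that allows
multiplicities.

\begin{lemma}\label{T:derivative}
Fix $A$ and $E$. The functions $\ell_i(\tau)=\lambda_i(T_{E_\tau})$,
$1\le i\le k$, are Lipschitz on $[0,1]$. If all of them are
differentiable at $\tau\in(0,1)$, and $v_1,\dotsc,v_k$ is any
orthonormal basis of $E_\tau$ with $T_{E_\tau}v_i=\ell_i(\tau)v_i$, then
$\ell_i'(\tau)=2\norm{Tv_i}\xi(v_i)$.
\end{lemma}

\begin{proof}
The $\ell_i(\tau)$ are also the eigenvalues of the compression of
$e^{-\tau A}Te^{\tau A}$ to the fixed space $E$, so they are Lipschitz
by Weyl's inequality. The vectors $e^{hA}v_i$ are orthonormal in
$E_{\tau+h}$. By Ky Fan's inequality, for $j\le k$ and small $h$ of
either sign,
\[
\sum_{i\le j}\ell_i(\tau+h)\ge
\sum_{i\le j}\inprod{Te^{hA}v_i}{e^{hA}v_i},
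\]
with equality at $h=0$. The derivatives at $h=0$ must then agree:
$\sum_{i\le j}\ell_i'(\tau)=\sum_{i\le j}2\re\inprod{Av_i}{Tv_i}$.
Now subtract the identities for consecutive $j$.
\end{proof}

The second lemma concerns only one coordinate of a random direction.

\begin{lemma}\label{T:coordinate}
For each fixed unit vector $v$,
$\E\exp\big[n\,\xi(v)^2/(8\pi^2)\big]\le\sqrt2$.
\end{lemma}

\begin{proof}
Assume $Tv\ne0$, and let $z$ and $w$ be the projections of $Av$ and
$Tv/\norm{Tv}$ onto $v^\perp$. Since $\re\inprod{Av}{v}=0$ and
$\inprod{Tv}{v}$ is real, $\xi(v)=\re\inprod zw$. Here $w$ is
deterministic, $\norm w\le1$, and $\norm z\le\pi$.

View $v^\perp$ as a real Euclidean space with inner product
$\re\inprod{\cdot}{\cdot}$. Its dimension $m$ is at least $n-1\ge n/2$.
If $W$ is a linear isometry of $\cH$ fixing $v$, then $WAW^*v=WAv$, so
$Wz$ has the same law as $z$. These isometries act transitively on the
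unit sphere of $v^\perp$. Hence $z$ is distributed as $R\theta$, where
$0\le R\le\pi$ and $\theta$ is uniform on that sphere. Realize $\theta$
as $g/\norm g$ for a standard Gaussian vector $g\in\R^m$. The length of
$g$ is independent of its direction, so
$m\theta_1^2=\E[g_1^2\mid\theta]$. Using Jensen's inequality in the
second step,
\[
\E e^{n\xi(v)^2/(8\pi^2)}\le\E e^{m\theta_1^2/4}
\le\E e^{g_1^2/4}=\sqrt2.\qedhere
\]
\end{proof}

For every $k$-dimensional subspace $F$ choose an orthonormal eigenbasis
$v_i=v_i(F)$ of $T_F$, in order of decreasing eigenvalue, as a Borel
function of $F$ alone. (For instance, project a fixed basis of $\cH$
onto each eigenspace and apply Gram--Schmidt.) Set
\[
Q(F)=4\sum_{i=1}^k\norm{Tv_i}^2\xi(v_i)^2,
\qquad a=\frac{n}{32\pi^2\sigma^2}.
\]
By \eqref{E:weights}, the numbers $p_i=\norm{Tv_i}^2/\sigma^2$ sum to
at most $1$. For fixed $F$, convexity of the exponential and Lemma
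\ref{T:coordinate} therefore give
\begin{equation}\label{E:speed}
\E e^{aQ(F)}
=\E\exp\bigg[\sum_{i=1}^k p_i\,\frac{n\,\xi(v_i)^2}{8\pi^2}\bigg]
\le\Big(1-\sum_{i=1}^k p_i\Big)+\sqrt2\sum_{i=1}^k p_i\le\sqrt2.
\end{equation}
Since $E_\tau$ is independent of $A$, the same bound holds for
$\E e^{aQ(E_\tau)}$.

Because $E_1$ is an independent copy of $E$, the measure
$\E\big[\frac1k\sum_i\delta_{(\ell_i(0),\ell_i(1))}\,\big|\,E\big]$ is a
coupling of $\mu_E$ and $\mu$. By the Cauchy--Schwarz inequality, used
twice, and Lemma \ref{T:derivative}, which applies at almost every
$\tau$,
\begin{equation}\label{E:path}
k\,d_1(\mu_E,\mu)^2
\le\E\bigg[\sum_{i=1}^k\big(\ell_i(1)-\ell_i(0)\big)^2\,\bigg|\,E\bigg]
\le\E\bigg[\int_0^1Q(E_\tau)\,d\tau\,\bigg|\,E\bigg].
\end{equation}
Jensen's inequality now yields
\[
\E e^{ak\,d_1(\mu_E,\mu)^2}\le\int_0^1\E e^{aQ(E_\tau)}\,d\tau\le\sqrt2,
\]
which is \eqref{E:main}.

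From \eqref{E:main}, Markov's inequality gives \eqref{E:tail}, and
Jensen's inequality gives the first bound in \eqref{E:mean} with the
constant $4\pi\sqrt{\log2}<11$. Finally, $\delta=\sigma/\sqrt{kn}$ is
at most $\rho(T)$, so $\delta\le\delta^{4/7}\rho(T)^{3/7}$. This is the
second bound in \eqref{E:mean}. \qed

\section{Discussion}\label{S:discussion}

In \cite{MM11}, the distance $d_1(\mu_E,\mu)$ is treated as the
supremum of a process indexed by Lipschitz functions. A Lipschitz
estimate for $E\mapsto\mu_E$ and the Gromov--Milman theorem \cite{GM},
which rests on Ricci curvature bounds, control the increments. Dudley's
entropy bound \cite{Dudley} is applied to a ball of $C^2$, and a
smoothing step and a rescaling step follow. The later argument of
\cite{MM13}, surveyed in \cite[Sections 5 and 6]{MM17}, is the simplest
earlier route known to us. It uses piecewise linear test functions, for
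which a net argument can replace Dudley's bound. It still requires
concentration on the unitary group, a bound on a supremum, and a balance
between that bound and an approximation error.

None of those three steps occurs in Section \ref{S:proof}, and the mean
and the tail come from the same inequality. The saving comes from
keeping the factor $\norm{Tv_i}$ in the derivative of each eigenvalue.
Any one of these factors may be as large as $\norm T$, but by
\eqref{E:weights} their squares have sum at most $\sigma_k(T)^2$ at
every subspace. After that, \eqref{E:speed} needs no information about
the joint law of the variables $\xi(v_i)$, and the only integral to be
computed is $\E e^{g_1^2/4}$.

The ingredients are not new. Maurey and Pisier join two independent
Gaussian vectors by a path whose position and velocity are independent
at each time, and then use Jensen's inequality \cite{Pisier}; see
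Bobkov and Volzone \cite{BV} for extensions to other measures. The pair
$(E_\tau,A)$ plays that role here. Lemma \ref{T:derivative} is a
version of the Hellmann--Feynman formula. Bounding a Wasserstein
distance by summing the fluctuations of ordered eigenvalues is the
approach of Dallaporta \cite{Dallaporta} for Wigner matrices, where
those fluctuations are controlled by rigidity estimates. The
contribution of this note is the observation that these ideas together
suffice for compressions.

As for the rates, the first bound in \eqref{E:mean} is smaller than the
second, which is that of \cite{MM11}, by a factor of at least
$n^{3/14}$. Also, \eqref{E:path} bounds the quadratic cost of a
coupling, so Theorem \ref{T:main} holds unchanged for the
$L^2$-Wasserstein distance.

Theorem \ref{T:main} does not supersede \cite[Theorem 3.5]{MM13}. For a
fixed operator on a complex space, that result gives, after translation
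and scaling, $\E d_1(\mu_E,\mu)\le C\rho(T)(kn)^{-1/3}$, with
subgaussian deviations above this level on the scale
$\rho(T)/\sqrt{kn}$. Up to constants, our bound on the mean is the
smaller one when $\sigma_k(T)\le(kn)^{1/6}\rho(T)$, and so for every
$T$ when $k\le\sqrt n$. In the remaining range the bound of \cite{MM13}
is smaller. Its deviation scale is never worse than ours, since
$\rho(T)\le\sigma_k(T)$.

Finally, Chatterjee and Ledoux \cite{CL} work with coordinate subspaces
and the Kolmogorov distance, using the random transposition walk. Ng
and Walters \cite{NW} carried their method over to random rotations by
means of Kac's walk. Theorem \ref{T:main} does not recover these
results: $d_1$ does not control the Kolmogorov distance, and the proof
above depends on moving the subspace continuously without changing its
law.

\end{document}
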